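# A volume-weighted simplicial depth and a reverse Wendel inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the simplex spanned by $d+1$ independent observations of a random vector in $\mathbb R^d$, and weight it by its volume. We study the probability that this simplex contains a given point, for any distribution that has a finite first moment and is not concentrated on a hyperplane. After a regularization that only matters when hyperplanes have positive mass, this probability is a depth function. It is maximal at the mean and does not increase along rays from the mean. No symmetry is assumed.

Our main result is that its value at the mean is at least $2^{-d}$, and that this constant is optimal. Thus Wendel's probability, an upper bound for the simplicial depth of absolutely continuous distributions, becomes a lower bound after weighting by volume. This follows from a lower bound at every point in terms of the volume of a selection expectation. We also deduce that the total volume of the simplices spanned by $N$ points in $\mathbb R^n$ is at most $2^{N-n-1}$ times the volume of their convex hull.

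**Keywords:** Convex hull, Depth function, Gini mean difference, Selection expectation, Simplicial depth, Wendel's formula, Zonoid

**AMS subject classifications:** 62H05, 60D05, 52A40

## 1 Introduction and preliminaries

The simplicial depth $\mathrm{SD}(x;P)$ of Liu [11] is the probability that $x$ lies in the convex hull of $d+1$ independent observations from a distribution $P$ on $\mathbb R^d$. Cascos [4] extended it by means of the number of observations needed to capture $x$. Both authors prove monotonicity along rays for absolutely continuous, angularly symmetric distributions. For those distributions the simplicial depth of the centre is Wendel's value $2^{-d}$, see [20].

Without symmetry this value is only an upper bound. Wagner and Welzl [19] proved that $\mathrm{SD}(x;P)\le 2^{-d}$ for absolutely continuous $P$. In the examples of Bukh, Matoušek and Nivasch [3], the largest simplicial depth is asymptotically $(d+1)!/(d+1)^{d+1}$, which is about $e^{-d}$. Norin recently showed that this is the worst case, see [1, Section 7]. At the mean, the simplicial depth can be arbitrarily small. Hayakawa, Lyons and Oberhauser [8] bound inclusion probabilities at the mean from below under moment conditions.

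The zonoid depth [9] and the expected convex hull depth [4] need no symmetry and are maximal at the mean. However, they are built from expectations of sets, and they are not inclusion probabilities. This leaves a question that connects the two halves of [4]. Is there an inclusion probability that is a depth function for asymmetric distributions, and what remains of Wendel's formula for it?

We answer by weighting each simplex by its volume. The resulting depth is monotone for every integrable distribution that is not concentrated on a hyperplane (Theorem 4). Moreover, the inequality of Wagner and Welzl is reversed: if $S$ is the random simplex and $m$ is the mean, then
$$
\mathbb E\big[\operatorname{vol}(S)\,\mathbf 1\{m\in S\}\big]\ \ge\ 2^{-d}\,\mathbb E\operatorname{vol}(S),
$$
and the constant is optimal in every dimension (Theorem 10 and Example 11). The depth is different from that of Oja [14], which averages the volumes of simplices having $x$ as a vertex.

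Some ingredients have precedents. Proposition 3 uses the multilinearity of the determinant in the way familiar from volume sampling [5]. Proposition 9 adapts an idea from toric geometry, where line bundles with weights in half of a zonotope are shown to have no higher extensions, see [2, 7, 16]. We give an elementary rank argument in its place. For centred lattice configurations in the plane, that proposition also follows from the description of discriminant coamoebas by Nilsson and Passare [13]. To our knowledge, the probabilistic statements are new for $d\ge2$.

We write $\operatorname{co}$ and $\operatorname{pos}$ for the convex hull and the closed positive hull, $\operatorname{vol}$ for Lebesgue measure, and $h(K,\cdot)$ for the support function of $K$. The *zonoid* of an integrable random vector $\eta$ is the selection expectation
$$
Z(\eta):=\mathbb E\operatorname{co}\{0,\eta\},\qquad h(Z(\eta),u)=\mathbb E\langle\eta,u\rangle_+ .
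$$
It is symmetric about $\mathbb E\eta/2$. If $\eta_1,\dots,\eta_d$ are independent copies of $\eta$, then
$$
d!\,\operatorname{vol}Z(\eta)=\mathbb E|\det(\eta_1,\dots,\eta_d)|, \tag{1}
$$
see Vitale [18].

Section 2 defines the depth and proves its monotonicity. Section 3 contains the reverse Wendel inequality and its consequences, and Section 4 lists what remains open.

## 2 Volume-weighted simplicial depth

From now on, $\xi$ is an integrable random vector in $\mathbb R^d$ whose distribution $P$ is not concentrated on a hyperplane. Let $m=\mathbb E\xi$, let $\xi_0,\dots,\xi_d$ be independent copies of $\xi$, and put
$$
S:=\operatorname{co}\{\xi_0,\dots,\xi_d\},\qquad V:=\mathbb E\operatorname{vol}(S),\qquad W(x):=\mathbb E\big[\operatorname{vol}(S)\mathbf 1\{x\in S\}\big].
$$
The assumptions give $0<V<\infty$.

**Definition 1.** *The* volume-weighted simplicial depth *of $x$ is*
$$
\mathrm{VD}(x;P):=\frac1V\,\inf_{r>0}\ \operatorname*{ess\,sup}_{\|y-x\|<r}W(y),
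$$
*where the essential supremum refers to Lebesgue measure.*

The regularization prevents a point from being counted in the simplices on both sides of a common facet. By Fatou's lemma $W$ is upper semicontinuous, so
$$
\mathrm{VD}(x;P)\le W(x)/V\le1 . \tag{2}
$$
If every hyperplane through $x$ has probability zero, then $x$ is almost surely not on the boundary of $S$. In that case $W$ is continuous at $x$ and $\mathrm{VD}(x;P)=W(x)/V$.

### 2.1 Properties

Given $p_0,\dots,p_d,q\in\mathbb R^d$, let $\Delta$ be the determinant with columns $(1,p_0),\dots,(1,p_d)$, and let $T=\operatorname{co}\{p_0,\dots,p_d\}$. Thus $|\Delta|=d!\operatorname{vol}(T)$. Define $\Delta_i$ and $T_i$ in the same way, with $p_i$ replaced by $q$.

**Lemma 2.** *We have $\Delta=\sum_i\Delta_i$ and, for almost every $x$,*
$$
|\Delta|\,\mathbf 1\{x\in T\}=\sum_{i=0}^d\Delta\,\operatorname{sign}(\Delta_i)\,\mathbf 1\{x\in T_i\}. \tag{3}
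$$

*Proof.* If $\Delta\ne0$, the numbers $b_i=\Delta_i/\Delta$ are the barycentric coordinates of $q$, so they add up to one. The first identity extends to $\Delta=0$ by continuity, and (3) is trivial in that case.

Assume $\Delta\neq0$ and let $\lambda_i$ be the barycentric coordinates of $x$. For almost every $x$, all the $\lambda_i$ are nonzero and the ratios $\lambda_i/b_i$ with $b_i\ne0$ are distinct. The set
$$
I=\{s\ge0:\ \lambda_j-sb_j\ge0\text{ for all }j\}
$$
is then empty or a nondegenerate compact interval. Since $x=sq+\sum_j(\lambda_j-sb_j)p_j$, an index with $b_i\ne0$ satisfies $x\in T_i$ exactly when $\lambda_i/b_i$ is an endpoint of $I$.

The right endpoint comes from one index with $b_i>0$. The left endpoint is $0$ if $x\in T$, and otherwise it comes from one index with $b_i<0$. Hence $\sum_i\operatorname{sign}(b_i)\mathbf 1\{x\in T_i\}=\mathbf 1\{x\in T\}$. Multiplying by $|\Delta|$ gives (3). □

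The next result shows that one random vertex can be replaced by the mean.

**Proposition 3.** *Let $S_m=\operatorname{co}\{m,\xi_1,\dots,\xi_d\}$. For almost every $x$,*
$$
W(x)=\widetilde W(x):=(d+1)\,\mathbb E\big[\operatorname{vol}(S_m)\mathbf 1\{x\in S_m\}\big].
$$

*Proof.* Apply Lemma 2 with $p_i=\xi_i$ and $q=m$. By Fubini's theorem, for almost every $x$ the identity (3) holds almost surely. In its $i$-th term, only the factor $\Delta$ involves $\xi_i$, and $\Delta$ is affine in $\xi_i$. Integration over $\xi_i$ therefore turns this term into $|\Delta_i|\mathbf 1\{x\in T_i\}$. The $d+1$ resulting terms have the same expectation. □

**Theorem 4.** *If $P$ has a finite first moment and is not concentrated on a hyperplane, then:*

*i. $\mathrm{VD}(Ax+b;P_{A\xi+b})=\mathrm{VD}(x;P_\xi)$ for every nonsingular matrix $A$ and every $b\in\mathbb R^d$;*

*ii. $\mathrm{VD}(m+\alpha(x-m);P)\ge\mathrm{VD}(x;P)$ for every $x\in\mathbb R^d$ and $\alpha\in[0,1]$;*

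*iii. $\mathrm{VD}(\cdot\,;P)$ is upper semicontinuous and tends to $0$ at infinity;*

*iv. $m$ is a deepest point, and it is the only one if it lies in the interior of the support of $P$.*

*Proof.* Under the affine map in *i*, both $W$ and $V$ are multiplied by $|\det A|$, which proves *i*. Upper semicontinuity follows from Definition 1. The rest of *iii* follows from (2) and
$$
W(x)\le\mathbb E\big[\operatorname{vol}(S)\mathbf 1\{\max_i\|\xi_i\|\ge\|x\|\}\big].
$$

By Proposition 3, we may replace $W$ by $\widetilde W$ in Definition 1. Write $y_\alpha=m+\alpha(y-m)$. Since $S_m$ is convex and contains $m$, we have $\widetilde W(y_\alpha)\ge\widetilde W(y)$ for every $y$. For $\alpha>0$ the map $y\mapsto y_\alpha$ preserves balls and null sets, and *ii* follows. The case $\alpha=0$ follows by upper semicontinuity. In particular, $m$ is a deepest point.

Finally, let $m$ be interior to the support and let $x\ne m$. For small $\alpha>0$ there is a simplex with one vertex at $m$ and the others in the support that contains $x_\alpha$ in its interior and misses $x$. These last two properties persist under small perturbations of $x$ and of the other vertices. Hence $\widetilde W(y_\alpha)\ge\widetilde W(y)+\kappa$ for some $\kappa>0$ and all $y$ near $x$. Therefore $\mathrm{VD}(m;P)\ge\mathrm{VD}(x_\alpha;P)>\mathrm{VD}(x;P)$. □

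Thus $\mathrm{VD}$ satisfies the axioms of Zuo and Serfling [21] on this class of distributions, with the mean in the role of centre and deepest point.

### 2.2 Examples

**Example 5.** For $d=1$, Proposition 3 gives $W(x)=2\,\mathbb E[(\xi-m)\mathbf 1\{\xi>x\}]$ almost everywhere. When the variance is finite, this is proportional to the zero-bias density of Goldstein and Reinert [6], shifted by $m$.

**Example 6.** Let $P$ give masses $0.45$, $0.1$ and $0.45$ to $-1$, $0$ and $1$. In [4, Example 10 and Remark 11], the simplicial and expected degree depths of this distribution are larger at $\pm1$ than at $0$. Here $V=0.99$ and $W(x)=0.9$ for $0<|x|<1$. Hence $\mathrm{VD}$ equals $10/11$ on $[-1,1]$ and vanishes elsewhere.

## 3 A reverse Wendel inequality

The lower bound for the depth comes from an inequality for random cones.

**Theorem 7.** *Let $\eta_1,\dots,\eta_d$ be independent copies of an integrable random vector $\eta$ in $\mathbb R^d$, and let $Z=Z(\eta)$. For every $g\in\mathbb R^d$,*
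$$
\mathbb E\big[\,|\det(\eta_1,\dots,\eta_d)|\,\mathbf 1\{g\in\operatorname{pos}\{\eta_1,\dots,\eta_d\}\}\big]\ \ge\ \frac{d!}{2^d}\operatorname{vol}\big(Z\cap(-Z)\big). \tag{4}
$$
*If $\mathbb E\eta=0$, the right-hand side equals $2^{-d}\,\mathbb E|\det(\eta_1,\dots,\eta_d)|$.*

We first treat lattice vectors. There we construct a nonsingular matrix whose order is at least the volume on the right, and whose rank is at most the sum of determinants on the left.

### 3.1 Lattice vectors

Let $v_1,\dots,v_N\in\mathbb Z^d$ span $\mathbb R^d$, with repetitions allowed. A *basis* is a set $B$ of $d$ indices whose vectors are linearly independent. These vectors generate a lattice $\Lambda_B$, whose index in $\mathbb Z^d$ is $\delta_B:=|\det(v_j:j\in B)|$.

Let $g$ be *generic*, that is, outside every subspace spanned by fewer than $d$ of the vectors. Let $\mathcal B$ be the family of bases with $g\in\operatorname{pos}\{v_j:j\in B\}$.

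Choose $c\in(0,\infty)^N$. For each basis $B$, define $u_B\in\mathbb R^d$ by $\langle u_B,v_j\rangle=c_j$ for $j\in B$, and put
$$
r_j(B):=c_j-\langle u_B,v_j\rangle\quad(j\notin B),\qquad \rho(B):=\#\{j\notin B:\ r_j(B)<0\}.
$$
Each $r_j(B)$ is a nonzero linear form in $c$, so we can choose $c$ such that none of them vanishes. For $J\subset\{1,\dots,N\}$ let
$$
Q_J:=\{u\in\mathbb R^d:\ \langle u,v_j\rangle\ge c_j\text{ for }j\in J,\ \ \langle u,v_j\rangle\le c_j\text{ for }j\notin J\}.
$$
Then $u_B\in Q_J$ exactly when $J\setminus B=\{j\notin B:r_j(B)<0\}$.

We use the formula of Lawrence [10] and Varchenko [17] in the following form. Let $Q$ be a simple $d$-polytope. At each vertex $w$, expand $g$ in the outer normals of the $d$ facets through $w$, and suppose that no coefficient is zero. Let $A(w)$ be the set of facets with negative coefficient. If a point $p$ lies on no facet hyperplane, then
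$$
\mathbf 1\{p\in Q\}=\sum_w(-1)^{|A(w)|}, \tag{5}
$$
where the sum runs over the vertices $w$ such that, among the $d$ facet inequalities at $w$, the point $p$ violates exactly those in $A(w)$.

**Lemma 8.** *Suppose that no $u\ne0$ satisfies $\langle u,v_j\rangle\ge0$ for all $j\in J$ and $\langle u,v_j\rangle\le0$ for all $j\notin J$. Then*
$$
\sum_{B\in\mathcal B:\ u_B\in Q_J}(-1)^{\rho(B)}=\mathbf 1\{J=\emptyset\}.
$$

*Proof.* The origin violates exactly those inequalities of $Q_J$ that are indexed by $J$. If $Q_J$ is empty, then $J\ne\emptyset$ and both sides vanish.

Otherwise $Q_J$ is bounded by hypothesis. By the choice of $c$, it is a simple $d$-polytope whose vertices are the points $u_B\in Q_J$, and distinct bases give distinct vertices. Its outer normals are $-v_j$ for $j\in J$ and $v_j$ for $j\notin J$.

Apply (5) with $p=0$. The vertex $u_B$ contributes exactly when $A(u_B)=B\cap J$. This says that all coefficients of $g$ in the vectors $v_j$, $j\in B$, are positive, that is, $B\in\mathcal B$. For such a vertex $|A(u_B)|=|J|-\rho(B)$. Hence (5) becomes
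$$
\mathbf 1\{J=\emptyset\}=(-1)^{|J|}\sum_{B\in\mathcal B:\ u_B\in Q_J}(-1)^{\rho(B)},
$$
which is the claim. □

**Proposition 9.** *Let $K=\sum_{j=1}^N\operatorname{co}\{0,v_j\}$ and $C=K\cap(-K)$. Then*
$$
\sum_{B\in\mathcal B}\delta_B\ \ge\ 2^{-d}\operatorname{vol}(C).
$$

*Proof.* We may assume that $C$ has interior points. For $z\in\mathbb Z^d$ and $k\in\mathbb Z^N$, write
$$
F(z)=\Big\{k\in\mathbb Z^N:\ \sum_jk_jv_j=z\Big\},\qquad J(k)=\{j:k_j<0\}.
$$
For $t>0$ define
$$
f_B(z):=(-1)^{\rho(B)}\sum_{k\in F(z):\ u_B\in Q_{J(k)}}e^{-t\langle c,k\rangle},\qquad f(z):=\sum_{B\in\mathcal B}f_B(z).
$$

*Step 1: an upper bound on the rank.* For $k\in F(z)$ we have
$$
\langle c,k\rangle=\langle u_B,z\rangle+\sum_{j\notin B}k_j\,r_j(B).
$$
The condition $u_B\in Q_{J(k)}$ says that, for $j\notin B$, we have $k_j<0$ exactly when $r_j(B)<0$. So the last sum equals $\sum_{j\notin B}|k_j|\,|r_j(B)|$.

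An element of $F(z)$ is determined by its coordinates outside $B$. The only constraint on these coordinates is $\sum_{j\notin B}k_jv_j\in z+\Lambda_B$. Consequently the series converges absolutely, and
$$
f_B(z)=e^{-t\langle u_B,z\rangle}\varphi_B(z),
$$
where $\varphi_B(z)$ depends only on the class of $z$ modulo $\Lambda_B$.

Let $X\subset\mathbb Z^d$ be finite. The matrix $(\varphi_B(z-z'))_{z,z'\in X}$ has at most $\delta_B$ distinct rows. The matrix $(f_B(z-z'))_{z,z'\in X}$ is obtained from it by rescaling rows and columns. Therefore
$$
\operatorname{rank}\big(f(z-z')\big)_{z,z'\in X}\ \le\ \sum_{B\in\mathcal B}\delta_B. \tag{6}
$$

*Step 2: the values of $f$ inside $C$.* Let $z\in\mathbb Z^d\cap\operatorname{int}C$ and $k\in F(z)$. We claim that $J=J(k)$ satisfies the hypothesis of Lemma 8. Otherwise some $u\neq0$ has $\langle u,v_j\rangle\ge0$ on $J$ and $\langle u,v_j\rangle\le0$ off $J$. Since $k_j\le-1$ on $J$ and $k_j\ge0$ off $J$,
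$$
\langle u,-z\rangle=-\sum_jk_j\langle u,v_j\rangle\ \ge\ \sum_{j\in J}\langle u,v_j\rangle=\sum_j\langle u,v_j\rangle_+=h(K,u).
$$
This is impossible because $-z$ is interior to $K$.

We now exchange the sums over $B$ and $k$ and apply Lemma 8. Every $k$ with a negative coordinate cancels, and we obtain
$$
f(z)=\sum_{k\in F(z),\ k\ge0}e^{-t\langle c,k\rangle}.
$$
The terms with $k\ne0$ add up to at most $\prod_j(1-e^{-tc_j})^{-1}-1$. Hence
$$
\lim_{t\to\infty}f(z)=\mathbf 1\{z=0\}\qquad\text{for }z\in\mathbb Z^d\cap\operatorname{int}C. \tag{7}
$$

*Step 3: the choice of $X$.* If $a$ is uniform on $[0,1)^d$, the set $X=\mathbb Z^d\cap(a+\frac12\operatorname{int}C)$ has expected cardinality $2^{-d}\operatorname{vol}(C)$. Fix $a$ such that $|X|$ is at least this large.

Since $C$ is convex and symmetric, all differences of elements of $X$ lie in $\operatorname{int}C$. By (7), the matrix in (6) tends to the identity as $t\to\infty$. For large $t$ its rank is therefore $|X|$, and (6) completes the proof. □

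### 3.2 General distributions

We need one continuity fact. If $\eta^{(n)}\to\eta$ in $L^1$, the support functions of $Z_n=Z(\eta^{(n)})$ converge uniformly on the unit sphere to that of $Z=Z(\eta)$. Suppose that $Z\cap(-Z)$ has positive volume. Then $0\in\operatorname{int}Z$, so for each $\varepsilon\in(0,1)$ we eventually have $(1-\varepsilon)Z\subset Z_n$. Thus in all cases
$$
\liminf_n\operatorname{vol}\big(Z_n\cap(-Z_n)\big)\ge\operatorname{vol}\big(Z\cap(-Z)\big). \tag{8}
$$

*Proof of Theorem 7.* Suppose first that $\eta$ is uniform on a list $v_1,\dots,v_N$ as in Section 3.1 and that $g$ is generic. The left-hand side of (4) is $d!\,N^{-d}\sum_{B\in\mathcal B}\delta_B$, and $Z=K/N$. So (4) is Proposition 9. By scaling, (4) holds for generic $g$ whenever $\eta$ takes finitely many rational values, spanning $\mathbb R^d$, with rational probabilities.

In general we may assume $0\in\operatorname{int}Z$, since otherwise the right-hand side is zero. On an atomless probability space, choose random vectors $\eta^{(n)}$ of the above kind that converge to $\eta$ almost surely and in $L^1$. Choose $g_n\to g$ with $g_n$ generic for $\eta^{(n)}$, and take $d$ independent copies of the whole sequence.

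By multilinearity and independence, the determinants converge in $L^1$. Where $\det(\eta_1,\dots,\eta_d)\ne0$, the coordinates of $g_n$ in the approximating bases converge to those of $g$. On that event,
$$
\limsup_n\mathbf 1\{g_n\in\operatorname{pos}\{\eta_1^{(n)},\dots,\eta_d^{(n)}\}\}\le\mathbf 1\{g\in\operatorname{pos}\{\eta_1,\dots,\eta_d\}\}.
$$
Fatou's lemma and (8) now give (4). If $\mathbb E\eta=0$, then $Z=-Z$, and the last assertion follows from (1). □

**Theorem 10.** *Let $P$ have a finite first moment and not be concentrated on a hyperplane. Write $Z_x=Z(\xi-x)$. For every $x\in\mathbb R^d$,*
$$
\frac{W(x)}V\ \ge\ \mathrm{VD}(x;P)\ \ge\ \frac{d+1}{2^d}\,\frac{\operatorname{vol}(Z_x\cap(-Z_x))}{V}\ \ge\ \frac1{2^d}\,\frac{\operatorname{vol}(Z_x\cap(-Z_x))}{\operatorname{vol}(Z_x)}. \tag{9}
$$
*In particular, $\mathrm{VD}(m;P)\ge2^{-d}$.*

*Proof.* The first inequality is (2). Put $\eta_i=\xi_i-x$. If $x\in S$, then $\operatorname{vol}(S)$ is the sum of the volumes of the $d+1$ simplices obtained by replacing a vertex with $x$. When $\eta_1,\dots,\eta_d$ are linearly independent, $x\in S$ is equivalent to $-\eta_0\in\operatorname{pos}\{\eta_1,\dots,\eta_d\}$. By exchangeability,
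$$
W(x)=\frac{d+1}{d!}\,\mathbb E\big[\,|\det(\eta_1,\dots,\eta_d)|\,\mathbf 1\{-\eta_0\in\operatorname{pos}\{\eta_1,\dots,\eta_d\}\}\big]. \tag{10}
$$
Conditioning on $\eta_0$ and applying Theorem 7, we obtain
$$
W(x)\ge(d+1)\,2^{-d}\operatorname{vol}(Z_x\cap(-Z_x))\qquad\text{for every }x. \tag{11}
$$
The right-hand side is lower semicontinuous in $x$ by (8). This gives the second inequality in (9).

The identity $\Delta=\sum_i\Delta_i$ with $q=x$, together with (1), gives $V\le(d+1)\operatorname{vol}(Z_x)$. This is the third inequality. Finally, $Z_m=-Z_m$. □

**Example 11.** Let $P$ be absolutely continuous and centrally symmetric about $m$. Almost surely, exactly one of the $2^d$ cones $\operatorname{pos}\{\pm\eta_1,\dots,\pm\eta_d\}$ contains $-\eta_0$, and changes of sign do not affect the absolute determinant. By (10),
$$
W(m)=(d+1)2^{-d}\operatorname{vol}(Z_m),
$$
so (11) is an equality at the mean.

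The constant in $\mathrm{VD}(m;P)\ge2^{-d}$ is optimal too. Let $G$ be standard Gaussian. Let $\xi$ be distributed as $G$ with probability $\varepsilon$ and as $\sigma G$ otherwise, where $\sigma>0$. As $\sigma\to0$,
$$
\operatorname{vol}(Z_m)\to\varepsilon^d\operatorname{vol}Z(G),\qquad V\to(d+1)\varepsilon^d(1-\varepsilon)\operatorname{vol}Z(G)+\varepsilon^{d+1}V_G,
$$
where $V_G$ is the value of $V$ for $G$. Letting $\sigma\to0$ and then $\varepsilon\to0$, we find that $\mathrm{VD}(m;P)\to2^{-d}$.

### 3.3 Some consequences

Theorem 10 also bounds the unweighted simplicial depth. At the mean, the bound can be expressed through the multivariate Gini mean difference of [4], namely $\mathrm M_d(\xi)=\frac12\operatorname{vol}\mathbb E\operatorname{co}\{\xi_1,\xi_2\}$.

**Corollary 12.** *If $\xi$ has a finite nonsingular covariance matrix $\Sigma$, then*
$$
\mathrm{SD}(x;P)\ge\frac{(d+1)!}{4^d}\,\frac{\operatorname{vol}(Z_x\cap(-Z_x))^2}{\det\Sigma}
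\quad\text{for every }x,\qquad
\mathrm{SD}(m;P)\ge\frac{4\,(d+1)!}{16^d}\,\frac{\mathrm M_d(\xi)^2}{\det\Sigma}.
$$

*Proof.* We have $W(x)^2\le\mathrm{SD}(x;P)\,\mathbb E[\operatorname{vol}(S)^2]$ by the Cauchy–Schwarz inequality. Expanding the determinant gives $\mathbb E[\operatorname{vol}(S)^2]=(d+1)\det\Sigma/d!$. The first bound now follows from (11). For the second, comparison of support functions gives
$$
\mathbb E\operatorname{co}\{\xi_1,\xi_2\}=m+Z(\xi_2-\xi_1)\subset m+2Z_m,
$$
so $\operatorname{vol}(Z_m)\ge2^{1-d}\,\mathrm M_d(\xi)$. □

**Remark 13.** Let $1,\psi_1,\dots,\psi_d$ be linearly independent in $L^1(\mu)$, where $\mu$ is a probability measure. Draw $d+1$ nodes with density, relative to $\mu^{d+1}$, proportional to the absolute value of their interpolation determinant. Theorem 10, applied to the law of $(\psi_1,\dots,\psi_d)$, shows that the interpolatory cubature rule for $\mu$ at these nodes has nonnegative weights with probability at least $2^{-d}$.

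Gale duality turns Theorem 7 into a statement about finite point sets.

**Corollary 14.** *If $a_1,\dots,a_N$ affinely span $\mathbb R^n$, then*
$$
\sum_{|I|=n+1}\operatorname{vol}\operatorname{co}\{a_i:i\in I\}\ \le\ 2^{N-n-1}\operatorname{vol}\operatorname{co}\{a_1,\dots,a_N\}.
$$

*Proof.* We may assume $d:=N-n-1\ge1$. Take a $d\times N$ matrix whose rows form a basis of the space of affine dependencies of the points. Its columns $v_j$ span $\mathbb R^d$ and add up to zero. By the duality between complementary minors of orthogonal subspaces, there is a constant $\kappa>0$ such that
$$
\operatorname{vol}\operatorname{co}\{a_j:j\notin B\}=\kappa\,|\det(v_j:j\in B)|\qquad\text{whenever }|B|=d .
$$
Fix a generic $g$, define $\mathcal B$ as before, and apply Theorem 7 to the uniform distribution on the $v_j$. It shows that the simplices $\operatorname{co}\{a_j:j\notin B\}$ with $B\in\mathcal B$ carry at least a fraction $2^{-d}$ of the total volume of all the simplices.

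It remains to see that their interiors are disjoint. Fix $\omega\in\mathbb R^N$ with $\sum_j\omega_jv_j=g$. For $B\in\mathcal B$, write $g=\sum_j\gamma_jv_j$ with $\gamma_j>0$ on $B$ and $\gamma_j=0$ elsewhere. The vector $\omega-\gamma$ is orthogonal to all affine dependencies, so $\omega_j-\gamma_j=\ell_B(a_j)$ for an affine function $\ell_B$. Hence the lifted points $(a_j,\omega_j)$ with $j\notin B$ span a lower facet of the convex hull of all the lifted points, and this facet contains no other lifted point. Distinct lower facets have projections with disjoint interiors. □

Equality holds for a prism over an $(n-1)$-simplex. Its $2n$ vertices span $n2^{n-1}$ nondegenerate simplices, each with $1/n$ of its volume.

The corollary has another reading. The simplices that contain a generic point $x$ correspond to the vertices of the $d$-polytope of convex representations of $x$. So, for $x$ uniform on the convex hull, this polytope has on average at most as many vertices as a $d$-cube. For an individual $x$, the Upper Bound Theorem [12] allows order $N^{\lfloor d/2\rfloor}$ vertices when $d$ is fixed.

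## 4 Conclusions

Weighting by volume removes the symmetry assumption from two basic facts about simplicial depth, for integrable distributions that are not concentrated on a hyperplane. Monotonicity holds along rays from the mean, and Wendel's probability is the sharp lower bound for the maximal depth. The proof links these inclusion probabilities to selection expectations and their volumes, for which see [15].

Several limitations remain. The central regions are shown to be star-shaped, but we make no claim about their convexity. The deepest point is the mean, so it is not a robust location estimate. We have not determined all the cases of equality in Theorem 7. Finally, our results concern $d+1$ observations. It is open whether larger samples admit a weighting that gives similar results for the counting and expected degree depths of [4].
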